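# Existence of a Feasible Horizon Is Undecidable in Covariance Steering for Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long it takes to steer a time-invariant Markov jump linear system (MJLS) below a target covariance. For a given horizon, feasibility is a semidefinite program. For a controllable single-mode system, horizons beyond the state dimension never help. We prove that for MJLS no algorithm can decide whether a feasible horizon exists. This holds with ten states, three inputs, one fixed Markov chain and no path constraints, even when every mode is invertible, contractive and controllable. In a larger fixed dimension, with singular modes allowed, it holds for two modes switched by a fair coin. The proof constructs MJLS whose least terminal variance has a closed form and whose feasible horizons follow the signs of any prescribed polynomial recurrence. We also show that, for contractive modes, a computable horizon bound exists once the target is relaxed by any positive tolerance.

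## I. Introduction

Covariance control was introduced as an infinite-horizon problem in [1]. Its finite-horizon version asks for a policy that meets a terminal mean and covariance, and for linear systems it has a lossless convex formulation [2]. Recent planning methods also treat the final time as a design variable [3], [4].

Shrivastava and Oguri [5] extended covariance steering to MJLS, which model abrupt changes such as actuator failures [6]. They showed that the mean and covariance are coupled, and proposed a sequential convex method. Wang, Ganguly and Tsiotras [7] then gave an exact semidefinite program (SDP) for the problem without chance constraints. Both works fix the horizon and assume feasibility. A designer who finds the program infeasible will naturally try longer horizons. To our knowledge, it has not been asked when that search may be stopped.

Several control problems are known to be undecidable. They include boundedness under worst-case switching [8], reachability with nonconvex input sets [9], and global stability of constrained model predictive control [10]. These results rely on discrete choices or on saturation. In our problem the inputs are unconstrained, the switching is exogenous and observed, and only second moments matter.

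Moosbrugger [11] recently proved that the sign problem for polynomial recurrences is undecidable, and we reduce from that problem. The obstacle is that the Riccati recursion of an MJLS is monotone and concave. Each multiplication that it performs also changes the attainable variance, and these changes must add up to an exactly known amount if one fixed target is to serve for all horizons. We achieve this with a random bisection scheme, modeled on Savitch's midpoint recursion [12], which multiplies $3\times3$ matrices. The identities of Ben-Or and Cleve [13] then turn matrix products into polynomials.

This work makes three contributions: (1) we realize the sign pattern of every integer polynomial recurrence by the feasible horizons of a ten-dimensional MJLS, (2) we deduce that the existence of a feasible horizon is undecidable, and extend this to two modes, and (3) we give horizon bounds for single-mode systems and for relaxed targets.

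*Notation:* $\mathbb Z_{a:b}$ is the set of integers from $a$ to $b$, and $e_i$ is the $i$th coordinate vector. $\|\cdot\|$ is the Euclidean or spectral norm. A superscript $+$ marks the value at the next time step.

## II. Problem Statement

We consider the time-invariant MJLS
$$x_{k+1}=A(r_k)x_k+B(r_k)u_k+G(r_k)w_k, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $w_k\in\mathbb R^{n_w}$. The mode $r_k$ is a Markov chain on $\mathbb Z_{1:N}$ with transition matrix $\mathcal P=(p_{ij})$ and distribution $\rho_k=\rho_0\mathcal P^k$. The chain, $x_0\sim\mathcal N(0,\Sigma_0)$ and the samples $w_k\sim\mathcal N(0,I)$ are mutually independent.

An input is *admissible* if $u_k$ is a square-integrable function of $x_0$, $r_0,\dots,r_k$ and $w_0,\dots,w_{k-1}$. A horizon $T\ge1$ is *feasible* if some admissible input gives
$$\mathbb E[x_T]=0,\qquad \Sigma_T\triangleq\operatorname{cov}(x_T)\preceq\Sigma_f. \tag{2}$$
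Let $\mathcal T$ be the set of feasible horizons.

**Problem 1.** Given rational $A(i),B(i),G(i),\mathcal P,\rho_0,\Sigma_0,\Sigma_f$, decide whether $\mathcal T\neq\emptyset$.

Conditions (1)–(2) are the constraints of [5, Problem 1] with zero means, no bias and no chance constraints. Our negative results therefore apply to that problem for any cost. The main construction also meets the following two assumptions.

**Assumption 1.** For every mode $i$, $A(i)$ is invertible, $\|A(i)\|\le1/2$, and $(A(i),B(i))$ is controllable. Moreover, $\Sigma_0,\Sigma_f\succ0$ and $\rho_k(i)>0$ for all $k,i$.

**Assumption 2.** For every $T\in\mathcal T$, some law $u_k=K_k(r_k)x_k$ gives $\Sigma_T\prec\Sigma_f$ and $S_k(i)\triangleq\mathbb E[x_kx_k^\top\mathbf 1_{r_k=i}]\succ0$ for all $k\in\mathbb Z_{0:T}$ and all $i$.

Under Assumption 2, $\mathcal T$ is unchanged if only the mode-dependent affine policies of [5] are allowed.

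## III. An Exactly Solvable Family of MJLS

### A. Matrix Substitutions

A *matrix substitution* consists of:

- a finite alphabet $\mathcal A$;
- maps $f_0,f_1:\mathcal A\to\mathcal A$ whose images together cover $\mathcal A$;
- nonsingular matrices $M_0(a)\in\mathbb Z^{3\times3}$ for $a\in\mathcal A$;
- a strictly positive rational distribution $\pi$ on $\mathcal A$.

It generates the matrices
$$M_{k+1}(a)=M_k(f_1(a))\,M_k(f_0(a)). \tag{3}$$
Let $\omega$ be the law of $f_b(a)$ when $a\sim\pi$ and $b$ is an independent fair bit. The *output* of the substitution is
$$\varphi_k\triangleq\sum_{a\in\mathcal A}\omega(a)\,\psi(M_k(a)),\qquad \psi(M)\triangleq M_{12}+M_{21}.$$

Let $q$ be a common denominator of $\omega$, so that $q\varphi_k\in\mathbb Z$. Choose an integer $\kappa\ge\max_a\|M_0(a)\|$ and set
$$\varepsilon\triangleq\frac1{16q\kappa^2},\qquad X_k(a)\triangleq\varepsilon^{2^k}M_k(a).$$
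The matrices $X_k(a)$ are nonsingular and also satisfy (3). Their norms are at most $(\varepsilon\kappa)^{2^k}\le1/16$.

### B. A Midpoint Identity

For $\|X\|<1$ and $\alpha,\beta\in\mathbb R^3$, define
$$\Delta_X\triangleq I-XX^\top,\qquad E_X(\alpha,\beta)\triangleq(\beta-X\alpha)^\top\Delta_X^{-1}(\beta-X\alpha).$$
The next lemma is the least-squares form of the Chapman–Kolmogorov equation for Gaussian transitions that preserve $\mathcal N(0,I)$.

**Lemma 1.** If $\|X\|,\|Y\|\le1/4$, then
$$\min_\gamma\;\{E_X(\alpha,\gamma)+E_Y(\gamma,\beta)\}=E_{YX}(\alpha,\beta).$$
The minimizer is linear in $(\alpha,\beta)$ and satisfies $\|\gamma\|^2\le(\|\alpha\|^2+\|\beta\|^2)/2$.

*Proof.* The residuals $p=\gamma-X\alpha$ and $p'=\beta-Y\gamma$ range over all pairs with $Yp+p'=\beta-YX\alpha$. We minimize $p^\top\Delta_X^{-1}p+p'^\top\Delta_Y^{-1}p'$ under this constraint. Since $Y\Delta_XY^\top+\Delta_Y=\Delta_{YX}$, the weighted least-norm formula gives the stated value, attained at
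$$\gamma=X\alpha+\Delta_XY^\top\Delta_{YX}^{-1}(\beta-YX\alpha).$$
Using $\|\Delta_X\|\le1$ and $\|\Delta_{YX}^{-1}\|\le256/255$, we get $\|\gamma\|\le(\|\alpha\|+\|\beta\|)/2$, which implies the bound. ∎

### C. The Bisection System

The state is $x=(\alpha,\gamma,\beta,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^3\times\mathbb R$. It describes an interval with endpoints $\alpha,\beta$ and midpoint $\gamma$. At each step a coin selects one half, and the controller chooses a midpoint for that half. The coordinate $z$ converts the energy $E$ of the interval into a variance. We write $H_0x=(\alpha,\gamma)$ and $H_1x=(\gamma,\beta)$ for the two halves, and put
$$\lambda\triangleq1/10,\qquad\theta\triangleq\lambda^2/2.$$

For each letter $a$ we need nonzero rational vectors $\nu_1(a),\dots,\nu_{32}(a)$ with
$$\sum_j\nu_j(a)=0,\qquad\frac1{32}\sum_j\nu_j(a)\nu_j(a)^\top=\Delta_{X_0(a)}^{-1}. \tag{4}$$
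An $LDL^\top$ factorization, with one term split in two, gives $\Delta_{X_0(a)}^{-1}=\sum_{i=1}^4d_il_il_i^\top$ with rational $d_i>0$ and $l_i\ne0$. By Lagrange's theorem, $16d_i=\sum_{t=1}^4s_{it}^2$ with rational $s_{it}$. Zeros are removed by replacing a pair $(s,0)$ with $(3s/5,4s/5)$. The vectors $\pm s_{it}l_i$ then satisfy (4), and $\|\nu_j(a)\|^2\le16\|\Delta^{-1}_{X_0(a)}\|<17$.

The mode is $r_k=(a_k,b_k,j_k,h_k)$, driven by independent sources as follows.

- The pairs $(b_k,j_k)$ are i.i.d. and uniform on $\{0,1\}\times\mathbb Z_{1:32}$.
- The letter starts at $a_0\sim\pi$ and moves by $a_{k+1}=f_{b_k}(a_k)$.
- The bit $h_k$ flips with probability $(1-\theta)/2$ at each step, and $\mathbb P(h_0=1)=1/2-6\lambda^2$.

It follows that
$$\mathbb P(h_k=1)=\tfrac12-6\lambda^2\theta^k. \tag{5}$$

In mode $(a,b,j,h)$, the dynamics are
$$\begin{aligned}(\alpha,\beta)^+&=\lambda H_bx,\\ \gamma^+&=\lambda Dx+u,\\ z^+&=\lambda\,\nu_j(a)^\top(\beta-X_0(a)\alpha)+hw.\end{aligned} \tag{6}$$
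The mode-dependent matrix $D$ only serves to make the mode invertible. The discarded endpoint is $\beta$ if $b=0$ and $\alpha$ if $b=1$. At least one of its coordinates enters $z^+$ with a nonzero coefficient. We fix one such coordinate, and let $Dx$ consist of the other two coordinates of that endpoint, together with $z$.

The boundary data are
$$\Sigma_0=\operatorname{diag}(\Gamma,1),\qquad\Sigma_f=\operatorname{diag}(\lambda^3I_9,\tfrac12),$$
where
$$\Gamma=\begin{bmatrix}I&C&0\\C&I&C\\0&C&I\end{bmatrix},\qquad C=\frac{e_1e_2^\top+e_2e_1^\top}{2}.$$
Since $\|C\|=1/2$, we have $\Gamma\succeq(1-1/\sqrt2)I\succ0$.

**Lemma 2.** Let $T=n+2$ with $n\ge0$. Over all admissible inputs,
$$\min\mathbb E[z_T^2]=\tfrac12+\lambda^4\theta^n\left(R_n-\varepsilon^{2^n}\varphi_n\right),\qquad 0<R_n\le\frac{\varepsilon^{2^n}}{2q}. \tag{7}$$
The minimum is attained by a law $u_k=K_k(r_k)x_k$.

*Proof.* Define $V_k\triangleq\mathbb E[E_{X_{T-1-k}(a_k)}(\alpha_k,\beta_k)]$ for $k\in\mathbb Z_{1:T-1}$. Under any admissible input, $(b_k,j_k)$ is independent of $(x_k,a_k)$. Hence (4)–(6) give
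$$\mathbb E[z_T^2]=\lambda^2V_{T-1}+\tfrac12-6\lambda^2\theta^{T-1}. \tag{8}$$
Averaging over $b_k$, we also have, for $k\in\mathbb Z_{0:n}$,
$$V_{k+1}=\theta\,\mathbb E\left[E_{X_{n-k}(f_0(a_k))}(\alpha_k,\gamma_k)+E_{X_{n-k}(f_1(a_k))}(\gamma_k,\beta_k)\right]. \tag{9}$$

For $k\ge1$, Lemma 1 and (3) give $V_{k+1}\ge\theta V_k$, with equality when $\gamma_k$ is the minimizer in Lemma 1. The letter $a_k$ is determined by $r_{k-1}$, and $(\alpha_k,\beta_k)=\lambda H_{b_{k-1}}x_{k-1}$. So an input $u_{k-1}=K_{k-1}(r_{k-1})x_{k-1}$ produces this minimizer. Thus $\min V_{T-1}=\theta^nV_1$, and $V_1$ does not depend on the input.

Both halves of $x_0$ have covariance $\left[\begin{smallmatrix}I&C\\C&I\end{smallmatrix}\right]$. Put $Z=\Delta_X^{-1}-I$, which is positive definite for nonsingular $X$. Then
$$\begin{aligned}\mathbb E[E_X(H_bx_0)]&=\operatorname{Tr}\left(\Delta_X^{-1}(I+XX^\top-XC-CX^\top)\right)\\&=3-\psi(X)+R(X),\end{aligned}$$
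where $R(X)\triangleq2\operatorname{Tr}(Z(I-XC))$. For $\|X\|\le1/4$ we have $|\operatorname{Tr}(ZXC)|\le\operatorname{Tr}(Z)/8$ and $\operatorname{Tr}(Z)\le\frac{16}{5}\|X\|^2$. Therefore $0<R(X)\le8\|X\|^2$.

Set $R_n\triangleq\sum_a\omega(a)R(X_n(a))$. It satisfies
$$0<R_n\le8\,\varepsilon^{2^n}(\varepsilon\kappa^2)^{2^n}\le\frac{\varepsilon^{2^n}}{2q}.$$
By (9) at $k=0$, $V_1=\lambda^2(3-\varepsilon^{2^n}\varphi_n+R_n)$. On substituting in (8), the terms $3\lambda^4\theta^n$ and $6\lambda^2\theta^{n+1}$ cancel, which leaves (7). ∎

**Theorem 1.** From a matrix substitution one can compute an instance with $(n_x,n_u,n_w)=(10,3,1)$ that satisfies Assumptions 1 and 2 and has
$$\mathcal T=\{n+2:\ n\ge0,\ \varphi_n>0\}.$$
Only the matrices $A(i)$ depend on $M_0$.

*Proof.* We first work with (6), and then change coordinates to obtain controllability.

*Infeasible horizons.* The horizon $T=1$ is infeasible because $\operatorname{cov}(\alpha_1)=\lambda^2I$. If $\varphi_n\le0$, the minimum in (7) exceeds $1/2$, so $n+2\notin\mathcal T$.

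*Feasible horizons.* If $\varphi_n>0$, then $\varphi_n\ge1/q$ and the minimum in (7) is below $1/2$. Use the law from Lemma 2, and choose the last two inputs so that $\gamma_{T-1}=\gamma_T=0$. All means vanish. The moments $m_k=\mathbb E[\|\alpha_k\|^2+\|\beta_k\|^2]$ satisfy $m_1=6\lambda^2$ and, by Lemma 1,
$$m_{k+1}=\theta\left(m_k+2\,\mathbb E\|\gamma_k\|^2\right)\le\lambda^2m_k,\qquad k\ge1.$$
Hence $m_T\le6\lambda^4<\lambda^3$. By the first identity in (4), $z_T$ is uncorrelated with $(\alpha_T,\beta_T)$. Thus $\Sigma_T\prec\Sigma_f$.

*Invertibility and positivity.* The vectors $H_bx$ and $Dx$ contain nine distinct coordinates of $x$, and the last row of (6) determines the tenth. So $A(i)$ is invertible. That row has squared norm below $18\lambda^2$, so $\|A(i)\|^2\le19\lambda^2<1/4$. Every letter has a predecessor and $\pi>0$, which with (5) gives $\rho_k(i)>0$.

The law above makes $\gamma^+$ a linear function of $(\alpha,\beta)^+$. Adding $\delta Dx_k$ to $u_k$, with $\delta\ne0$, therefore makes every closed-loop matrix invertible. Since $\Sigma_0\succ0$, this gives $S_k(i)\succ0$. For small $\delta$, the inequality $\Sigma_T\prec\Sigma_f$ persists.

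*Controllability.* Let $J$ exchange $\alpha$ and $\beta$. Append to the mode a bit $o_k$ with $o_{k+1}=1-o_k$, where $o_0$ is fair and independent of everything else. Set
$$\tilde A(i,o)=J^{o+1}A(i)J^o.$$
This is (6) in the coordinates $\tilde x_k=J^{o_k}x_k$, because $JB=B$ and $JG(i)=G(i)$. Conjugation by $J$ fixes $\Sigma_0$ and $\Sigma_f$, so all properties proved so far are preserved.

The pairs $(\tilde A(i,0),B)$ and $(\tilde A(i,1),B)$ are similar, so it suffices to treat $(JA(i),B)$. Cancel $D$ by feedback. An input impulse then passes through $\gamma$, the retained endpoint and the discarded endpoint, in that order. One step later it is supported on $z$ alone, where it is nonzero for a suitable impulse. These responses span $\mathbb R^{10}$. ∎

## IV. Undecidability of Horizon Feasibility

### A. Polynomial Recurrences

Let $F:\mathbb Z^d\to\mathbb Z^d$ be a polynomial map with integer coefficients. We write $y_{t+1}=F(y_t)$ for an orbit and $y^{(l)}$ for the $l$th coordinate of $y$.

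**Theorem 2.** From $F$ and $y_0\in\mathbb Z^d$ one can compute an integer $L\ge1$ and an instance as in Theorem 1 with
$$\mathcal T=\{Lt+2:\ t\ge0,\ y_t^{(1)}>0\}.$$
Only the matrices $A(i)$ depend on $y_0$.

*Proof.* Let $U_{ij}(s)=I_3+se_ie_j^\top$ for $i\ne j$. The *basic letters* are the symbol $I$ and the symbols $U_{ij}(g)$ with $g\in\{\pm1,\pm y^{(1)},\dots,\pm y^{(d)}\}$. Each has a matrix value at every point $y$, and the set is closed under inversion. We evaluate a word by multiplying its letters, with the first letter rightmost.

As in [13], for distinct $i,j,l$ we use
$$\begin{aligned}U_{ij}(s+s')&=U_{ij}(s)U_{ij}(s'),\\ U_{ij}(ss')&=U_{il}(s)U_{lj}(s')U_{il}(-s)U_{lj}(-s').\end{aligned}$$
By induction, $U_{ij}(g(y))$ is the value of a word for every integer polynomial $g$. Hence each basic letter $a$ has a word $W_a$ whose value at $y$ is the value of $a$ at $F(y)$.

For $W_I$, take the three letters $U_{12}(y^{(1)}),\,I,\,U_{12}(-y^{(1)})$, followed by the pair $a,a^{-1}$ for every basic letter $a$. Pad all words at the end with $I$ to a common length $2^L$. Index their positions lexicographically by $\{0,1\}^L$.

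The alphabet consists of the pairs $(a,\tau)$, where $a$ is basic and $\tau$ is a binary string of length less than $L$. Define
$$f_b(a,\tau)=\begin{cases}(a,\tau b),&|\tau|<L-1,\\ (W_a[\tau b],\emptyset),&|\tau|=L-1.\end{cases}$$
Every letter has a predecessor, because $W_I$ contains all basic letters. Let $M_0(a,\emptyset)$ be the value of $a$ at $y_0$, and let $M_0(a,\tau)=I$ for $\tau\neq\emptyset$.

By (3), $M_k$ at a letter is the ordered product of $M_0$ over its $2^k$ descendants at depth $k$. Thus $M_k(a,\emptyset)=I$ if $L\nmid k$. By induction on $t$, $M_{Lt}(a,\emptyset)$ is the value of $a$ at $y_t$.

Finally, adjoin a disjoint copy of this substitution with all matrices conjugated by $\operatorname{diag}(-1,1,1)$. This conjugation reverses the sign of $\psi$. Let $\pi$ be the average of the uniform distribution on the doubled alphabet and the point mass at the original letter $(I,0^{L-1})$.

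The uniform part contributes zero to $\varphi_k$. The two children of $(I,0^{L-1})$ are $(U_{12}(y^{(1)}),\emptyset)$ and $(I,\emptyset)$. Therefore $\varphi_{Lt}=y_t^{(1)}/4$, and $\varphi_k=0$ if $L\nmid k$. Theorem 1 completes the proof. ∎

### B. Ten-Dimensional Systems

**Lemma 3 (Moosbrugger [11]).** There is a polynomial map $F$ with integer coefficients such that no algorithm decides, given $y_0\in\mathbb Z^d$, whether $y_t^{(1)}>0$ for some $t\ge0$.

We need this result with one fixed map $F$, so the appendix gives a proof of that form.

**Theorem 3.** Problem 1 is undecidable for $(n_x,n_u,n_w)=(10,3,1)$, even among instances satisfying Assumptions 1 and 2, and with all data other than the matrices $A(i)$ fixed. On the feasible instances of this class, $\min\mathcal T$ is not bounded by any computable function of the data.

*Proof.* Apply Theorem 2 to the map in Lemma 3. Then $\mathcal T\ne\emptyset$ exactly when some $y_t^{(1)}$ is positive. A computable bound on $\min\mathcal T$ would let us decide this by computing finitely many iterates. ∎

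### C. Two Modes and a Fair Coin

The chain in Theorem 3 has many modes. We can move its structure into the state if we drop Assumptions 1 and 2.

**Theorem 4.** In some fixed dimension, Problem 1 is undecidable for $N=2$, $p_{ij}=\rho_0(i)=1/2$, and mode-independent $B$ and $G$.

*Proof.* Take the substitution used for Theorem 3.

*Step 1: independent modes.* The state has a block $x^a=(\alpha^a,\gamma^a,\beta^a)$ for each letter, and three scalars $z,\zeta,\xi$. The modes are i.i.d. uniform tuples, made of bits $b,h$, signs $s$ and $(s_a)_a$, and indices $(j_a)_a$ in $\mathbb Z_{1:32}$. Their number is a power of two, say $2^\ell$. The dynamics are
$$\begin{aligned}(\alpha^c,\beta^c)^+&=\lambda\sum_{a:f_b(a)=c}s_aH_bx^a,\qquad(\gamma^c)^+=u^c,\\ z^+&=\lambda\sum_a\nu_{j_a}(a)^\top(\beta^a-X_0(a)\alpha^a)+s(\zeta+\xi),\\ \zeta^+&=\lambda h\zeta+w,\qquad\xi^+=0.\end{aligned}$$
Put $\sigma=1/(1-\theta)$. Initially, $x^a,z,\zeta,\xi$ are independent, with covariances $\pi(a)\Gamma$, $1$, $\sigma-6\lambda^2$ and $2\sigma$. Then $\mathbb E[z_1^2]>\sigma$ and $\mathbb E[\zeta_k^2]=\sigma-6\lambda^2\theta^k$.

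Redefine $V_k=\sum_a\mathbb E[E_{X_{T-1-k}(a)}(\alpha^a_k,\beta^a_k)]$. The independent signs and (4) eliminate all cross terms between blocks. For $T\ge2$, (8) therefore holds with $\sigma$ in place of $1/2$, and (9) holds summed over the blocks. The value of $V_1$ is unchanged. The proof of Lemma 2 now shows that $\mathbb E[z_T^2]\le\sigma$ is attainable exactly when $T=n+2$ and $\varphi_n>0$, and that it is then attained by linear feedback.

*Step 2: one coin per step.* We use a block encoding of many matrices by two, a standard device (cf. [8]). Write the matrices from Step 1 as $A_\tau$, $\tau\in\{0,1\}^\ell$. The new state is $(v_0,\dots,v_{\ell-1})$. Here $v_0$ is a state of Step 1, and $v_l$ is a list of $2^{\ell-l}$ such states for $l\ge1$. When the coin shows $b$, set
$$\begin{aligned}v_1^+&=(A_{b\tau}v_0)_{\tau\in\{0,1\}^{\ell-1}},\\ v_{l+1}^+&=\text{half }b\text{ of }v_l,\qquad l\in\mathbb Z_{1:\ell-2},\\ v_0^+&=(\text{half }b\text{ of }v_{\ell-1})+Bu+Gw.\end{aligned}$$
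This runs $\ell$ interleaved copies of Step 1, each receiving every $\ell$th input and noise sample. Initialize $v_0$ as in Step 1, and the other lists independently with covariance $2\sigma I$. Let $\Sigma_f$ be diagonal, with entry $\sigma$ at the $z$ coordinate of $v_0$ and a large number $\bar\sigma$ elsewhere.

If $\ell\nmid T$, then at time $T$ the block $v_0$ holds a copy whose $z$ and $\zeta$ started with variance at least $2\sigma$. In that copy $\mathbb E[\zeta^2]>\sigma$ at every step, whatever the input. Hence $\mathbb E[z^2]>\sigma$, and $T$ is infeasible.

If $T=\ell T'$, then $v_0$ holds the original copy after $T'$ steps. The lower bound from Step 1 still applies, since the additional information is independent of future coins. So feasibility requires $T'=n+2$ with $\varphi_n>0$.

Conversely, in that case, give the original copy its optimal inputs, with the last two set to zero. Give the other copies zero input. Given the coins, the copies are independent and centered. The terminal $z$ is also uncorrelated with the rest of its own copy, by (4) and the sign $s$. The recursions for $m_k$ and $\mathbb E[\zeta_k^2]$ bound all second moments by a computable constant independent of $T$. A computable $\bar\sigma$ therefore gives (2).

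Thus $\mathcal T=\{\ell(n+2):\varphi_n>0\}$, and Lemma 3 applies. ∎

## V. Computable Horizon Bounds

We now show that Theorem 3 depends both on the jumps and on the exactness of the target.

**Lemma 4.** If $N=1$ and $(A,B)$ is controllable, then $\mathcal T$ contains either all $T\ge n_x$ or none of them.

*Proof.* Let $T,T'\ge n_x$, and let $u$ be feasible at $T$. Let $\Pi$ be the $L^2$ projection onto the span of the entries of $w_{T-n_x},\dots,w_{T-1}$. The input $\Pi u$ is causal and linear in these samples. Together with them it steers the zero state to $\Pi x_T$, and $\operatorname{cov}(\Pi x_T)\preceq\Sigma_f$.

At horizon $T'$, apply the time shift of $\Pi u$. Add inputs that cancel the effects of $x_0$ and of each $w_k$ with $k<T'-n_x$. This is possible because at least $n_x$ inputs remain after each of them is observed. Then $x_{T'}$ has the law of $\Pi x_T$. ∎

**Theorem 5.** Suppose $\|A(i)\|\le1/2$ for all $i$. From the data and a rational $\delta>0$, one can compute $\bar T$ with the following property. If $\mathcal T\ne\emptyset$, then some horizon $T'\le\bar T$ is feasible for the target $\Sigma_f+\delta I$.

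*Proof.* Let $W\succeq0$ with $\operatorname{Tr}(W)=1$. Define $P_0(i)=W$, $\bar P_k(i)=\sum_jp_{ij}P_k(j)$, and
$$x^\top P_{k+1}(i)x=\min_u\,(A(i)x+B(i)u)^\top\bar P_k(i)(A(i)x+B(i)u).$$
Taking $u=0$ shows that $0\preceq P_k(i)\preceq4^{-k}I$. By dynamic programming, the least value of $\mathbb E[x_T^\top Wx_T]$ is attained by linear feedback and equals
$$\begin{aligned}v_T(W)={}&\sum_i\rho_0(i)\operatorname{Tr}(P_T(i)\Sigma_0)\\&+\sum_{k=0}^{T-1}\sum_i\rho_{T-1-k}(i)\operatorname{Tr}\left(G(i)^\top\bar P_k(i)G(i)\right).\end{aligned}$$
Let $g$ bound $\operatorname{Tr}(\Sigma_0)$ and all $\operatorname{Tr}(G(i)^\top G(i))$. The matrix $\mathcal P$ does not increase $\ell_1$ distances between distributions. Separating the terms with $k<\ell$ therefore gives
$$|v_{t+\ell}(W)-v_{t'+\ell}(W)|\le3g\left(4^{-\ell}+\|\rho_t-\rho_{t'}\|_1\right). \tag{10}$$
Choose $\ell\ge1$ and a rational $\eta>0$ with $3g(4^{-\ell}+\eta)<\delta$.

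The powers of $Q=\mathcal P^{N!}$ converge to a computable rational projector $Q^\infty$. Find $s$ with $\|\rho_0Q^s-\rho_0Q^\infty\|_1\le\eta/2$. For $t\ge sN!$, $\rho_t$ is within $\eta/2$ of $\rho_0Q^\infty\mathcal P^t$, which has period $N!$ in $t$. So every $\rho_t$ is within $\eta$ of some $\rho_{t'}$ with $t'\le(s+1)N!$. Put $\bar T=(s+1)N!+\ell$.

If $T\in\mathcal T$ exceeds $\bar T$, then (10) gives one $T'\le\bar T$ such that
$$v_{T'}(W)<\operatorname{Tr}(W(\Sigma_f+\delta I))\quad\text{for all such }W.$$
Consider the matrices that dominate $\Sigma_{T'}$ for some admissible input with zero terminal mean. They form a nonempty, convex, upward-closed set. If $\Sigma_f+\delta I$ were outside it, a separating hyperplane would give a $W$ violating the last inequality. ∎

## VI. An Explicit Example

Take a single letter, with $M_0=\left[\begin{smallmatrix}1&2\\-1&1\end{smallmatrix}\right]\oplus[1]$. Theorem 1 gives an MJLS with ten states and $256$ modes. Here $M_n=M_0^{2^n}$, and with $\vartheta=\arctan\sqrt2$,
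$$\varphi_n=\frac{(\sqrt3)^{2^n}}{\sqrt2}\,\sin(2^n\vartheta).$$

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\varphi_{T-2}$ | $1$ | $2$ | $-4$ | $56$ | $1904$ | $-22783264$ |
| Feasible | yes | yes | no | yes | yes | no |

A horizon $T\ge2$ is feasible exactly when the $(T-1)$th binary digit of $\vartheta/2\pi=0.00100110\ldots_2$ is zero. This number is irrational, because $2\cos2\vartheta=-2/3$ is not an algebraic integer. Feasibility is therefore lost and regained infinitely often, in a pattern that never becomes periodic. By Lemma 4, no single mode of this system behaves in that way.

## VII. Conclusion

In this paper, we studied the choice of horizon in MJLS covariance steering. Although each horizon gives an SDP, the feasible horizons can encode any polynomial recurrence. Their existence is undecidable, and the first one has no computable bound. The feasibility margins in (7) decay doubly exponentially, and for contractive modes any fixed tolerance makes the search finite. Our constructions use rank-one noise. We leave open the case of full-rank noise, and the smallest dimension in which undecidability occurs.

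## Appendix: Proof of Lemma 3

The method, a max-plus simulation with a growing unit of length, is that of [11].

By [14, Ch. 14], there is a fixed two-counter program whose halting from the counters $(n,0)$ is undecidable. Make its halting state $*$ absorbing. Let $\tau\in\{0,1\}^2$ indicate which counters are nonzero. From state $l$, the program moves to state $g(l,\tau)$ and adds $d_j(l,\tau)\in\{-1,0,1\}$ to counter $j$. It never decrements a zero counter.

Take real variables $\Lambda,(\sigma_l)_l,\chi_1,\chi_2$. Set $\eta_j^1=3\chi_j-\Lambda$, $\eta_j^0=2\Lambda-3\chi_j$, and
$$\phi_{l,\tau}=\max\left\{0,\min\{\Lambda,\,3\sigma_l-\Lambda,\,\eta_1^{\tau_1},\,\eta_2^{\tau_2}\}\right\}.$$
Consider the update
$$\begin{aligned}\Lambda^+&=2\Lambda,\qquad\sigma_l^+=2\sum_{g(l',\tau)=l}\phi_{l',\tau},\\ \chi_j^+&=2\chi_j+2\sum_{l,\tau}d_j(l,\tau)\phi_{l,\tau}.\end{aligned} \tag{11}$$
A point *encodes* the configuration $(l,c_1,c_2)$ if $\Lambda>0$ and, for all $l'$ and $j$,
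$$|\sigma_{l'}-\Lambda\mathbf 1_{l'=l}|\le\Lambda/3,\qquad|\chi_j-c_j\Lambda|\le\Lambda/3.$$
At such a point, $\phi$ equals $\Lambda$ for the true pair $(l,\tau)$ and equals $0$ for all other pairs.

Write (11) using only $0,+,-,\max$, and replace these by $1,\times,\div,+$, respectively. This gives a rational map on tuples of positive rationals. We have
$$0\le\log_2(2^u+2^v)-\max\{u,v\}\le1.$$
So in base-two logarithms, the rational map agrees with (11) up to an error of at most $C_0$ in each coordinate. The integer $C_0\ge1$ depends only on the program.

Start the rational map at the point whose logarithms encode the initial configuration with no error, with $\Lambda_0=C_0(3n+10)$. We claim that the logarithms encode the correct configuration at every time. Suppose they do up to time $t$. The errors $\epsilon_t=\chi_{j,t}-c_{j,t}\Lambda_t$ obey
$$|\epsilon_{t+1}|\le2|\epsilon_t|+C_0(n+t+2),$$
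because $c_{j,t+1}\le n+t+1$. Also $\Lambda_{t+1}\ge2\Lambda_t-C_0$. Iterating both bounds from time zero gives
$$|\epsilon_{t+1}|\le2^{t+1}C_0(n+3),\qquad\Lambda_{t+1}\ge3\cdot2^{t+1}C_0(n+3).$$
The errors in the $\sigma_l$ are at most $2C_0\le\Lambda_{t+1}/3$. The claim follows by induction. In particular, the program has halted by time $t$ exactly when $2\sigma_{*,t}>\Lambda_t$.

Represent each positive rational by a positive numerator and denominator, without reducing. The rational map becomes a polynomial map $F_0$ with integer coefficients. The halting test becomes $P(y)>0$ for an integer polynomial $P$. Adjoin a first coordinate with initial value $P(y_0)$ and update $P(F_0(y))$. The resulting map $F$ depends only on the program, and its initial point is computable from $n$. ∎
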